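# The Sampling Cost of an Unbalanced Energy Landscape, With a Minimax Optimal Schedule for Continuous Contour Monte Carlo

Claude

*Autonomous unpublished manuscript*

Continuous contour Monte Carlo (CCMC) was designed to estimate marginal densities whose logarithms vary over a very wide range. In this article, we ask how many samples such an unbalanced landscape costs, and whether CCMC needs more than that. Suppose that the log-density is periodic in $d$ variables and Hölder of order $s$ with constant $L$, where $s$ and $L$ are known. Suppose also that the data are draws from reweighted versions of the marginal. For $\varepsilon\le1$ and large $L/\varepsilon$, we show that relative error $\varepsilon$ at every point takes a number of draws of order $(L/\varepsilon)^{d/s}\varepsilon^{-2}\log(L/\varepsilon)$. The lower bound holds for all adaptive reweighting schemes. For every $d$ and $s$, it is attained by the last iterate of lattice-free CCMC with the normal kernel, under a new schedule of gains and bandwidths. Thus the cost is sublinear in $L$ when $s>d$, and the nonnegative kernel does not limit the accuracy to second order. Weights fixed in advance cost at least a further factor of order $L(\varepsilon/L)^{2/s}$. For a fixed target, the rate $(\log t/t)^{s/(2s+d)}$ persists with one Metropolis-Hastings move per iteration, if the target and proposal densities are bounded away from zero and infinity.

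**Key Words:** Flat histogram; Kernel density estimation; Metadynamics; Minimax rate; Stochastic approximation; Umbrella sampling.

## 1. INTRODUCTION

Let $\mathbf x$ have a density proportional to $\psi(\mathbf x)$, and let $\xi$ be the density of a $d$-dimensional summary $\lambda(\mathbf x)$. Free energy surfaces, integrated likelihoods and the normalizing constant functions of spatial models all lead to the problem of estimating $F=\log\xi$ over a whole region. Liang (2007) singled out the case of an *unbalanced* landscape. In his autologistic example $F$ ranges over about 3,100 units, so a sample from $\xi$ would need a size of roughly $e^{3100}$ to reach the lowest part.

His CCMC algorithm divides the target by the current estimate of $\xi$, draws from the result, and adds a normal kernel to the log-estimate at each draw. Both the gain and the bandwidth decrease with time. No rate of convergence was given.

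Related algorithms have been studied by many authors. For a finite partition, convergence of algorithms of the Wang-Landau type (Wang and Landau 2001) was proved by Liang, Liu, and Carroll (2007) and Fort et al. (2015). Liang (2009) allowed smoothing among the subregions. With a fixed bandwidth, the update is that of metadynamics (Laio and Parrinello 2002). Metadynamics and its variants were analyzed by Bussi, Laio, and Parrinello (2006), Benaïm and Bréhier (2019), Jourdain, Lelièvre, and Zitt (2021), and Lelièvre, Lin, and Monmarché (2025). Invernizzi and Parrinello (2020) shrink the bandwidth by a rule of thumb.

Rates are known under other forms of access to the target. Delyon and Portier (2021) obtained uniform rates for kernel estimators from adaptively drawn samples, and Holzmüller and Bach (2023) obtained minimax rates for log-partition estimation. Both assume that the density in question can be evaluated up to a constant. Harris and Kolmogorov (2020) estimated a one-parameter partition function from samples drawn at fixed parameter values. We know of no minimax result for an algorithm that learns a marginal density by flattening it.

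We therefore ask how the number of draws must grow with the imbalance and the accuracy, and whether the simple update of CCMC can achieve this growth. Let $L$ be the Hölder constant of $F$ of order $s$. The range of $F$ can then be as large as a constant times $L$. For $\varepsilon\le1$ and large $L/\varepsilon$, the number of draws needed to estimate a periodic $F$ uniformly within $\varepsilon$ turns out to be of order

$$n^*(L,\varepsilon)=\left(\frac L\varepsilon\right)^{d/s}\frac{\log(L/\varepsilon)}{\varepsilon^2}.\tag{1.1}$$

The implied constants depend only on $d$ and $s$. CCMC attains (1.1) without projection, averaging or restarts, provided that the schedule is chosen from $s$ and $L$ and the draws come from the working density.

Two features of this answer may be unexpected. First, a landscape of height $L$ can be leveled with far fewer than $L$ draws when $s>d$. Second, an ordinary kernel estimator with a nonnegative kernel has a bias of order $h^2$, however smooth the density is (Wand and Jones 1995). With the same kernel, CCMC has error of order $h^s$ for any given $s$. Repeated refitting is known to raise the order of a smoother in other settings (Jones, Linton, and Nielsen 1995; Bühlmann and Yu 2003). Here the refitting is done by the sampler.

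CCMC is a stochastic gradient method in a reproducing kernel Hilbert space, as in Dieuleveut and Bach (2016), and the squared norm of that space is a natural Lyapunov function. A related quadratic form appears in Bussi, Laio, and Parrinello (2006). This norm is global, however, and converting it into a pointwise bound loses a factor $h^{-d/2}$. We localize it by a Gaussian window, in the spirit of the uniformly local norms of Kato (1975). The main step is to control the resulting error when the working density is far from flat.

We also remove the normalizing constant of the working density by a change of clock. This device is modeled on the embedding of urn schemes in continuous time (Athreya and Karlin 1968). It turns CCMC into a spatial relative of the self-correcting process of Isham and Westcott (1979).

Section 2 recalls the algorithm. Section 3 gives the schedule and proves the upper bound. Section 4 treats Metropolis-Hastings (MH) sampling, Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

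## 2. A BRIEF REVIEW OF CONTINUOUS CONTOUR MONTE CARLO

Let $\lambda$ take values in the torus $\mathcal Y=\mathbb R^d/\mathbb Z^d$. Rectangles are treated in Section 3.5. Functions on $\mathcal Y$ are identified with periodic functions on $\mathbb R^d$. For $s>0$ and $k=\lceil s\rceil-1$, write $F\in\mathcal H(s,L)$ if

$$|\nabla^kF(y)-\nabla^kF(z)|\le L|y-z|^{s-k}\quad\text{for all }y,z\in\mathbb R^d.$$

The error of an estimate $g$ is measured by $\operatorname{osc}(g-F)=\sup(g-F)-\inf(g-F)$. If this is at most $\varepsilon$, then the normalized version of $e^g$ is within a factor $e^{\pm\varepsilon}$ of $\xi$ everywhere.

Let $K$ be the standard normal density on $\mathbb R^d$, and let

$$K_h(y)=h^{-d}\sum_{m\in\mathbb Z^d}K\big((y+m)/h\big).$$

Starting from $g_0=0$, iteration $t$ has two steps.

**CCMC algorithm**

(a) **(Sampling)** Draw $\mathbf x_t$ from the working density, which is proportional to $\psi(\mathbf x)\exp\{-g_{t-1}(\lambda(\mathbf x))\}$. Put $Y_t=\lambda(\mathbf x_t)$.

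(b) **(Estimate updating)** Set $g_t=g_{t-1}+\delta_tK_{h_t}(\cdot-Y_t)$.

This is the update (3.10) of Liang (2007), with one draw per iteration and no lattice. On a fine lattice, his normalization of the kernel amounts to dividing the gain by the number of grid points.

In Section 3 we allow Step (a) to be inexact. We assume that, given the past, $Y_t$ has density

$$q_t\propto\exp(F-g_{t-1}+r_t),\qquad\|r_t\|_\infty\le Lh_t^s,\tag{2.1}$$

where $r_t$ is determined by the past. Exact sampling corresponds to $r_t=0$.

## 3. AN OPTIMAL SCHEDULE FOR CCMC

### 3.1 The Schedule

The run is divided into stages $j=0,1,\ldots$. Stage $j$ has $n_j$ iterations, all with bandwidth $h_{(j)}$ and gain $\delta_{(j)}$. Given a failure probability $\alpha\in(0,1)$, put

$$h_{(j)}=(1+\gamma)^{-j/2},\qquad A_j=B_1Lh_{(j)}^s,$$

$$n_j=\left\lceil B_2\,(1+A_j^{-1})^2\,h_{(j)}^{-d}\log\frac e{\alpha h_{(j)}}\right\rceil,\qquad\delta_{(j)}=\frac{B_0(1+A_j)}{n_j}.\tag{3.1}$$

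We will show that the error during stage $j$ is at most a constant times $A_j$. The gains are nonincreasing, and they satisfy the usual conditions $\sum\delta_t=\infty$ and $\sum\delta_t^2<\infty$.

**Theorem 1.** *For every $d\ge1$ and $s>0$ there are positive constants $\gamma,B_0,B_1,B_2,C$, depending only on $d$ and $s$, with the following property. Let $F\in\mathcal H(s,L)$, and run CCMC with the schedule (3.1) and draws satisfying (2.1). Then, with probability at least $1-\alpha$,*

$$\operatorname{osc}(g_t-F)\le\varepsilon\quad\text{whenever}\quad0<\varepsilon\le\frac L2\quad\text{and}\quad t\ge C(1+\varepsilon^{-2})\left(\frac L\varepsilon\right)^{d/s}\log\frac L{\alpha\varepsilon}.\tag{3.2}$$

*The constant $B_2$ may be increased, at the price of increasing $C$.*

The proof occupies Sections 3.2–3.4. It uses a large number $R$, to be fixed in terms of $d$ and $s$, and the quantities

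$$\rho=R^{-2},\qquad\gamma=R^{-d-1},\qquad\kappa=\gamma^2.$$

We assume from the outset that $\rho\le1/2$, $\gamma\le1/4$, $e^{\rho d/2}\le2$ and $(1+\gamma)^{(d+s)/2}\le4/3$. Primes on $h$ and $A$ denote the values at the next stage:

$$h'=(1+\gamma)^{-1/2}h,\qquad A'=(1+\gamma)^{-s/2}A.$$

Cubes are parallel to the axes. In Sections 3.2 and 3.3, constants $C$ depend on $d$ and $s$ but **not on $R$**.

### 3.2 A Local Norm

Let $k_a(y)=e^{-a|y|^2/2}$. The reproducing kernel Hilbert space of $k_a$ on $\mathbb R^d$ has the norm

$$\|U\|_{(a)}^2=(2\pi)^{-3d/2}a^{d/2}\int|\widehat U(\omega)|^2e^{|\omega|^2/(2a)}\,d\omega.\tag{3.3}$$

In this space $\langle U,k_a(\cdot-y)\rangle_{(a)}=U(y)$ and $\|k_a(\cdot-y)\|_{(a)}=1$. Since $k_ak_b=k_{a+b}$, the theorem on products of kernels (Aronszajn 1950, Part I, Section 8) gives

$$\|UV\|_{(a+b)}\le\|U\|_{(a)}\|V\|_{(b)}.\tag{3.4}$$

Completing the square gives

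$$k_b(\cdot)\,K(\cdot-y)=(2\pi)^{-d/2}\,k_{b/(1+b)}(y)\;k_{1+b}\Big(\cdot-\frac y{1+b}\Big).\tag{3.5}$$

For a periodic function $v$, define

$$[v]_h=\sup_{x\in\mathbb R^d}\big\|k_{\rho/h^2}(\cdot-x)\,v\big\|_{((1+\rho)/h^2)}.$$

This measures $v$ in windows of width $Rh$. The definition is invariant under a common rescaling of space and $h$. We can therefore work in *units of $h$*, in which the bandwidth is 1 and the period is $1/h\ge1$.

**Lemma 1.**

*(i) $\|v\|_\infty\le[v]_h$, and $\|\nabla^kv\|_\infty\le C_kh^{-k}[v]_h$ for every $k$.*

*(ii) $[v]_{h'}\le2[v]_h$. Moreover, in units of $h$,*

$$\|k_{(1+\gamma)\rho}\,v\|_{((1+\gamma)(1+\rho))}^2\le e^{-(s+3)\gamma}\|k_\rho v\|_{(1+\rho)}^2+C\gamma\int k_\rho^2v^2.\tag{3.6}$$

*(iii) If $v$ is a trigonometric polynomial with frequencies $|\omega|\le2/h$, then $[v]_h\le CR^d\|v\|_\infty$.*

**Proof:** Work in units of $h$.

(i) Let $U=k_\rho(\cdot-x)v$. Then $|v(x)|=|U(x)|\le\|U\|_{(1+\rho)}$. By (3.3) and the Cauchy-Schwarz inequality, $|\nabla^kU(x)|\le C_k\|U\|_{(1+\rho)}$. Now differentiate $v=U/k_\rho(\cdot-x)$ at $x$.

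(ii) By (3.4), the left side of (3.6) is at most $\|k_\rho v\|^2_{(1+\rho+\gamma)}$. When $a$ increases from $1+\rho$ to $1+\rho+\gamma$, the weight in (3.3) is multiplied by at most $(1+\gamma)^{d/2}e^{-\gamma|\omega|^2/8}$. This proves the first claim.

The multiplier is at most $e^{-(s+3)\gamma}$ when $|\omega|^2\ge4d+8(s+3)$. On the remaining ball it is at most $e^{-(s+3)\gamma}+C\gamma$, and the weight is bounded there. Plancherel's identity gives (3.6).

(iii) Let $V$ be the convolution of $v$ with a fixed Schwartz function whose transform equals $1/\widehat K$ on $|\omega|\le2$. Then $v=K*V$ and $\|V\|_\infty\le C\|v\|_\infty$. By (3.5),

$$\|k_\rho v\|_{(1+\rho)}\le\int k_{\rho/(1+\rho)}|V|\le CR^d\|v\|_\infty.$$

The same bound holds at every center. □

### 3.3 The Mean Flow

Let $c_0=(2\pi e)^{-d/2}$, so that $K(y-z)\ge c_0$ when $y$ and $z$ lie in a common unit cube. Call $v$ *$(h,A)$-regular* if $[v]_h\le A$ and the average of $e^v$ over every cube of side $h$ is at most $4c_0^{-1}e^{2\kappa A}$.

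The next lemma is deterministic. Its constants do not depend on $A$, which may be very large or very small.

**Lemma 2.** *There are $B_0=B_0(d)$ and $R=R(d,s)$ with the following property. Let $0<h\le1$ and $A>0$, and let $v_0$ be $(h,A)$-regular. Let $p_\tau(y)$ be positive and measurable on $[0,T)\times\mathcal Y$, and put*

$$v_\tau=v_0+\tau-\int_0^\tau K_h*p_u\,du,\qquad m=\int_0^T\!\!\int_{\mathcal Y}p_\tau(y)\,dy\,d\tau.$$

*Suppose that $\|\log p_\tau-v_\tau\|_\infty\le\kappa A$ for all $\tau<T$, and that $m\le B_0(1+A)$.*

*(a) We have $\|v_\tau\|_\infty\le CA$ for all $\tau\le T$. The average of $\int_0^Tp_\tau\,d\tau$ over any cube of side $h$ is at most $C(1+A)$.*

*(b) If $m=B_0(1+A)$, then $[v_T]_{h'}\le e^{-\gamma}A'$. Moreover, the average of $e^{v_T}$ over any cube of side $h$ is at most $2c_0^{-1}e^{\kappa A}$.*

**Proof:** Work in units of $h$, so that $\partial_\tau v=1-K*p$. Write $A_+=1+A$.

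*Step 1: the local rate of deposit is bounded.* For a unit cube $Q$, let $P_Q=\int_Qp_\tau$ and $\Pi_Q=\int_Qe^{v_\tau}$. These differ by at most a factor $e^{\kappa A}$. Since $K*p\ge c_0P_Q$ on $Q$,

$$\partial_\tau\Pi_Q\le\Pi_Q(1-c_0P_Q).\tag{3.7}$$

Hence $\partial_\tau(1/\Pi_Q)\ge-1/\Pi_Q+c_0e^{-\kappa A}$, and so

$$\frac1{\Pi_Q(\tau)}\ge\frac{e^{-\tau}}{\Pi_Q(0)}+c_0e^{-\kappa A}(1-e^{-\tau}).\tag{3.8}$$

In particular, $\Pi_Q\le4c_0^{-1}e^{2\kappa A}$ at all times.

We claim that, for every time interval $I$,

$$\int_IP_Q\,d\tau\le C_*(|I|+\kappa A),\qquad C_*=C_*(d).\tag{3.9}$$

If $\kappa A\le1$, then $P_Q\le4e^3/c_0$ and the claim holds. Otherwise let $I=[a,b]$ and $X(\tau)=\int_a^\tau P_Q$. By (3.7), $\Pi_Q(\tau)\le\Pi_Q(a)e^{\tau-a-c_0X(\tau)}$. Therefore $\partial_\tau e^{c_0X}\le4e^{3\kappa A+\tau-a}$, and

$$e^{c_0X(b)}\le1+4e^{3\kappa A+|I|}.$$

As $\kappa A>1$, this proves (3.9). We take $B_0=2C_*$.

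*Step 2: a priori bounds.* Let $\bar v$ and $\bar p$ denote averages over the torus. By Jensen's inequality,

$$\partial_\tau\bar v=1-\bar p\le1-e^{\bar v-\kappa A}.$$

Thus $\bar v\le A$ throughout, and

$$T=m+\bar v_T-\bar v_0\le m+2A\le CA_+.$$

Next we show that

$$\int_I\!\int_Q|1-p_\tau|\le CA\Big(\frac{|I|}{A_+}+\kappa\Big).\tag{3.10}$$

For $A\ge1$ this follows from (3.9). For $A<1$ we have $P_Q\le C$ and $|1-p|\le|\log p|(1+p)$, so

$$\int_Q|1-p_\tau|\le C(\|v_\tau\|_\infty+A).$$

The same bound, with another constant, then holds for $\partial_\tau v=K*(1-p)$. Since $T\le C$, Gronwall's inequality gives $\|v_\tau\|_\infty\le CA$, and (3.10) follows.

Convolving with derivatives of $K$ and using Lemma 1(i), we obtain for each $k\ge0$

$$\|\nabla^k(v_\tau-v_u)\|_\infty\le C_kA\Big(\frac{|\tau-u|}{A_+}+\kappa\Big),\qquad\|\nabla^kv_\tau\|_\infty\le C_kA.\tag{3.11}$$

Together with (3.9), this proves (a).

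From now on let $m=B_0A_+$. Averaging (3.9) over translates of $Q$ gives $2C_*A_+\le C_*(T+\kappa A)$. Hence $T\ge A_+\ge1$, and (3.8) gives the second assertion of (b). For the first assertion it suffices, by translation, to treat the window centered at 0.

*Step 3: the energy identity.* Let $\mathcal E(\tau)=\|k_\rho v_\tau\|_{(1+\rho)}^2$. We have

$$\partial_\tau(k_\rho v_\tau)=\int(1-p_\tau(y))\,k_\rho K(\cdot-y)\,dy.$$

By (3.5), this integral converges absolutely in the Hilbert space. The reproducing property gives

$$\tfrac12\partial_\tau\mathcal E=\int w(y)\,v_\tau(\tilde y)\,(1-p_\tau(y))\,dy,\qquad\tilde y=\frac y{1+\rho},\tag{3.12}$$

where $w=(2\pi)^{-d/2}k_{\rho(2+\rho)/(1+\rho)^2}$. Note that $(2\pi)^{-d/2}k_\rho^2\le w\le k_\rho$. If $\mathbb R^d$ is tiled by unit cubes, then $\sum_Q\sup_Qw\le CR^d$.

Introduce the even convex function $\phi(x)=x^2/(1+|x|)$. It has the following elementary properties:

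$$A_+\phi(A)=A^2,\qquad\phi(ax)\le\max(a,a^2)\,\phi(x)\quad(a>0),$$

$$x(e^x-1)\ge\phi(x),\qquad|1-e^x|\le\frac{2|x|}{1+|x|}(1+e^x).$$

Also, $\phi$ has Lipschitz constant $O(A/A_+)$ on $[-CA,CA]$. Define the dissipation

$$D(\tau)=\int w\,\phi(v_\tau),\qquad\mathcal D=\int_0^TD(\tau)\,d\tau.$$

Since $|v-\log p|\le\kappa A$,

$$v(1-p)\le-\phi(\log p)+\kappa A|1-p|\le-\phi(v)+C\kappa\phi(A)+\kappa A|1-p|.$$

By (3.10) and $\kappa R^d=R^{-d-2}$, it follows that

$$\int_0^T\!\!\int w\,v_\tau(1-p_\tau)\le-\mathcal D+CR^{-d-2}A^2.\tag{3.13}$$

*Step 4: the error caused by the window.* To compare (3.12) with (3.13), we must bound

$$\mathcal J=\int_0^T\!\!\int w(y)\,|v_\tau(\tilde y)-v_\tau(y)|\,|1-p_\tau(y)|\,dy\,d\tau.$$

Call a cube of the tiling *near* if it lies in the ball $|y|\le R^{3/2}$. By (3.10) and (3.11), the other cubes contribute at most $CR^de^{-R/8}A^2$ when $R$ is large. This is at most $R^{-d-2}A^2$ for large $R$.

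For a near cube $Q$, let $Q^*$ be the concentric cube of side 3, and put

$$b_Q(\tau)=\kappa A+\sup_{Q^*}\big(|v_\tau|+|\nabla v_\tau|\big).$$

For $y\in Q$ we have $|\tilde y-y|\le R^{-1/2}$ and $|\log p_\tau(y)|\le b_Q$. Hence

$$\int_Q|v_\tau(\tilde y)-v_\tau(y)|\,|1-p_\tau(y)|\,dy\le2R^{-1/2}\phi(b_Q)(1+P_Q).\tag{3.14}$$

The rate $P_Q$ may be large at an instant, but not on average. Split $[0,T]$ into intervals with lengths between $\kappa A_+$ and $2\kappa A_+$. On each such interval $I$, (3.9) gives $\int_I(1+P_Q)\le C|I|$. By (3.11), $\phi(b_Q)$ varies by at most $C\kappa\phi(A)$ on $I$. Therefore

$$\int_0^T\phi(b_Q)(1+P_Q)\,d\tau\le C\int_0^T\phi(b_Q)\,d\tau+C\kappa A^2.\tag{3.15}$$

We now bound $\phi(b_Q)$ by the dissipation. Let $\ell=R^{-1/(8d+8)}$ and $k=1+(8d+8)(2d+2)$, so that $\ell^{k-1}=\kappa$. Given $z\in Q^*$, take a cube $S\subset Q^*$ of side $\ell$ that contains $z$. Let $U$ be the Taylor polynomial of $v_\tau$ at $z$ of degree $k-1$. By (3.11), $|v_\tau-U|\le CA\ell^k$ on $S$. Equivalence of norms on polynomials of degree $k-1$ gives

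$$|U(z)|+\ell|\nabla U(z)|\le C\ell^{-d}\int_S|U|.$$

The constants do not involve $R$, because $k$ depends only on $d$. Thus

$$b_Q\le C\ell^{-d-1}\int_{Q^*}|v_\tau|+C\kappa A.$$

Since $\ell^{-2d-2}=R^{1/4}$, the scaling property of $\phi$ and Jensen's inequality yield

$$\phi(b_Q)\le CR^{1/4}\int_{Q^*}\phi(v_\tau)+C\kappa\phi(A).\tag{3.16}$$

For a near cube, $w$ varies by a bounded factor on $Q^*$. Combining (3.14)–(3.16) and summing over cubes, we get

$$\mathcal J\le CR^{-1/4}\mathcal D+CR^{-d-2}A^2.$$

For large $R$, (3.12) and (3.13) now give

$$\mathcal E(T)\le A^2-\mathcal D+CR^{-d-2}A^2.\tag{3.17}$$

*Step 5: shrinking the bandwidth.* By (a), $v_T^2\le CA_+\phi(v_T)$, and so $\int k_\rho^2v_T^2\le CA_+D(T)$. On the final time interval of length $R^{-d-1/2}A_+$, (3.11) gives

$$|D(\tau)-D(T)|\le CR^{-1/2}\phi(A).$$

Integrating over that interval,

$$A_+D(T)\le R^{d+1/2}\mathcal D+CR^{-1/2}A^2.$$

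Insert this and (3.17) in (3.6), and recall that $\gamma=R^{-d-1}$. The squared norm of $v_T$ in the new window is at most

$$e^{-(s+3)\gamma}A^2+C\gamma R^{-1/2}A^2-\big(e^{-(s+3)\gamma}-CR^{-1/2}\big)\mathcal D.$$

For large $R$ this is at most $e^{-(s+2)\gamma}A^2$, which is at most $(e^{-\gamma}A')^2$. □

### 3.4 Proof of Theorem 1

Fix $R$ and $B_0$ as in Lemma 2. Constants may now depend on $R$.

We use the following inequality of Pinelis (1994, Theorem 3.4), in its Bernstein form. Let $Z_i$ be a martingale in a separable Hilbert space, with $Z_0=0$ and increments of norm at most $a$. Suppose that the conditional second moments of the increments sum to at most $b^2$ almost surely. Then

$$P\Big(\sup_i\|Z_i\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).\tag{3.18}$$

*Approximation.* Let $\chi$ be a real Schwartz function whose transform equals 1 on $|\omega|\le1$ and 0 on $|\omega|\ge2$. Put $F_h=F*h^{-d}\chi(\cdot/h)$. All moments of $\chi$ of positive order vanish, so Taylor's theorem gives $\|F-F_h\|_\infty\le CLh^s$. By Lemma 1(iii), we can choose $B_1\ge1$ so that, with $h=h_{(j)}$ and $A=A_j$,

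$$\|F-F_h\|_\infty+Lh^s\le\frac{\kappa A}4,\qquad[F_{h'}-F_h]_{h'}\le\frac{\kappa A}4\qquad\text{for every }j.\tag{3.19}$$

Say that a stage *starts well* if $F_h-g+c$ is $(h,A)$-regular, where $g$ is the current estimate and $c$ is a constant determined by the past. Stage 0 starts well, because $F_1$ is constant and the zero function is regular.

Condition on the past at the beginning of a stage that starts well. Drop the index $j$, number the draws of the stage $1,\ldots,n$, and write $g_0$ for the initial estimate. Put $v_0=F_h-g_0+c$ and $\eta=\delta h^{-d}$. By (3.1),

$$\eta\le\frac{B_0A^2}{B_2(1+A)\log\{e/(\alpha h)\}}\le\frac{B_0A}{B_2}.\tag{3.20}$$

*The clock.* Let $\tau_0=0$. For $\tau_{i-1}\le\tau<\tau_i$, define

$$p_\tau=\exp(F-g_{i-1}+r_i+c+\tau),$$

where $\tau_i$ is determined by $\int_{\tau_{i-1}}^{\tau_i}\int_{\mathcal Y}p_\tau=\delta$. By (2.1),

$$\int_{\tau_{i-1}}^{\tau_i}p_\tau\,d\tau=\delta q_i.\tag{3.21}$$

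Define $v_\tau$ from $v_0$ and $p$ as in Lemma 2, and let

$$M_i=\delta\sum_{l\le i}\{K_h(\cdot-Y_l)-K_h*q_l\}.$$

For $\tau_{i-1}\le\tau<\tau_i$ we have the identity

$$\log p_\tau-v_\tau=(F-F_h)+r_i-M_{i-1}+\int_{\tau_{i-1}}^\tau K_h*p_u\,du.\tag{3.22}$$

The last term lies between 0 and $\delta\|K_h\|_\infty\le C\eta$. By (3.20), it is at most $\kappa A/4$ when $B_2$ is large.

*The noise.* Work in units of $h$. Take a periodic grid of spacing at most 1, with at most $2^dh^{-d}$ points per period. For a grid point $z$, put $Z_i(z)=k_{\rho/2}(\cdot-z)M_i$. We have

$$k_\rho(\cdot-x)=e^{\rho|x-z|^2/2}\,k_{\rho/2}(\cdot-z)\,k_{\rho/2}(\cdot-2x+z).$$

Taking $z$ nearest to $x$ and applying (3.4), we get

$$[M_i]_h\le2\max_z\|Z_i(z)\|_{(1+\rho/2)}.$$

Let $i^*$ be the first $i\le n$ at which this maximum exceeds $\kappa A/8$, with $i^*=\infty$ if there is none. Then $[M_i]_h\le\kappa A/4$ for $i<i^*$. By (3.19) and (3.22), Lemma 2 applies on $[0,\tau_i]$ for every $i\le\min(i^*,n)$.

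Fix $z$, and write $q_lH$ for the mean of a function $H$ under $q_l$. Then

$$Z_i(z)=\eta\sum_{l\le i}\{H(Y_l)-q_lH\},\qquad H(y)=k_{\rho/2}(\cdot-z)\sum_{m\in\mathbb Z^d}K(\cdot-y-m/h).\tag{3.23}$$

By (3.5),

$$\|H(y)\|_{(1+\rho/2)}\le G(y):=\sum_{m\in\mathbb Z^d}k_{\rho/3}(y+m/h-z)\le C.$$

For $i\le\min(i^*,n)$, (3.21) and Lemma 2(a) give

$$\eta\sum_{l\le i}q_lG=\int_{\mathbb R^d}k_{\rho/3}(y-z)\int_0^{\tau_i}p_\tau(y)\,d\tau\,dy\le C(1+A).$$

Thus (3.18) applies to $Z(z)$ stopped at $\min(i^*,n)$, with $a=C\eta$ and $b^2=C\eta(1+A)$. A union bound and (3.20) give

$$P(i^*\le n)\le2^{d+1}h^{-d}\exp\Big\{-\frac{A^2}{C\eta(1+A)}\Big\}\le2^{d+1}h^{-d}\Big(\frac{\alpha h}e\Big)^{B_2/C}.\tag{3.24}$$

For large $B_2$, the sum of these bounds over all stages is at most $\alpha$.

*Induction.* Suppose that $i^*=\infty$. With $T=\tau_n$, the total mass is $n\delta=B_0(1+A)$, so Lemma 2(b) applies. At the end of the stage,

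$$v^{\rm new}:=F_{h'}-g_n+c+T=v_T-M_n+(F_{h'}-F_h).$$

By Lemma 1(ii) and (3.19),

$$[v^{\rm new}]_{h'}\le e^{-\gamma}A'+\kappa A\le A'.$$

Here we used $\kappa=\gamma^2$, $\gamma\le1/4$ and $A\le4A'/3$. Also $\|v^{\rm new}-v_T\|_\infty\le\kappa A/2$. The average of $e^{v^{\rm new}}$ over a cube of side $h'$ is therefore at most

$$(1+\gamma)^{d/2}\,2c_0^{-1}e^{3\kappa A/2}\le4c_0^{-1}e^{2\kappa A'}.$$

Hence the next stage starts well.

With probability at least $1-\alpha$, then, every stage starts well and has $i^*=\infty$. On this event Lemma 2(a) gives $\|\log p_\tau\|_\infty\le CA$ throughout each stage. So, for a constant $C_1\ge1$, the iterates $g_0,\ldots,g_{n_j-1}$ of stage $j$ all satisfy $\operatorname{osc}(g_i-F)\le C_1A_j$.

Given $\varepsilon\le L/2$, let $J$ be the first stage with $C_1A_J\le\varepsilon$. For $j<J$ we have $A_j>\varepsilon/C_1$, and hence $h_{(j)}^{-1}\le C(L/\varepsilon)^{1/s}$. Summing a geometric series in (3.1),

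$$\sum_{j<J}n_j\le C(1+\varepsilon^{-2})\left(\frac L\varepsilon\right)^{d/s}\log\frac L{\alpha\varepsilon}.$$

All later iterates have error at most $\varepsilon$. □

### 3.5 Implementation Issues

- *Shape of the schedule.* Let $L\ge1$ and fix $\alpha$. While $A_j\ge1$, the bandwidth is of order $(\log t/t)^{1/d}$ and the gain is of order $Lh_t^s/t$. The early kernels are thus tall and wide, which is why far fewer than $L$ of them can suffice. Afterwards the gain is of order $1/t$, as in Liang (2007), and the bandwidth is of order $\{\log t/(L^2t)\}^{1/(2s+d)}$. For $d\ge2$ this decay is slower than Liang's, whose exponent lies in $(1/2,1]$.

- *Several draws per update.* Suppose that $M$ independent draws are taken from one working density before their kernels are added. This delay is a perturbation $r_t$ of size at most $CM\eta$. By (3.20), it satisfies (2.1) once $B_2$ is a large multiple of $M$.

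- *Use of a lattice.* If $g_t$ is stored on a lattice, the interpolation error enters only through $r_t$. Theorem 1 applies as long as that error is at most $Lh_t^s$.

- *Rectangular regions.* For $\mathcal Y=[-1,1]^d$, substitute $y_i=\cos2\pi\vartheta_i$ and run the algorithm in $\vartheta$. To draw $\vartheta$, first draw $y$ from $\xi$ reweighted by $\prod_i(1-y_i^2)^{-1/2}\sum_{\vartheta\mapsto y}e^{-g(\vartheta)}$. Then select a preimage with probability proportional to $e^{-g(\vartheta)}$. Suppose that the Hölder constant of $F$ and its derivatives of orders $1,\ldots,\lceil s\rceil-1$ are bounded by $L$. The composed function then lies in $\mathcal H(s,CL)$, so Theorem 1 gives the same bound up to and including the boundary.

## 4. CCMC WITH METROPOLIS-HASTINGS MOVES

We now replace Step (a) by a single MH move from $\mathbf x_{t-1}$, with the working density as its invariant density. The assumptions are of the type used by Fort et al. (2015) for the Wang-Landau algorithm.

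**Theorem 2.** *Let $F\in\mathcal H(s,L)$. Suppose that, with respect to a probability measure $\nu$ on the sample space, $\psi$ and the symmetric proposal density take values in $[\Gamma^{-1},\Gamma]$. Then (3.2) holds with probability at least $1-\alpha$ for CCMC with one MH move per iteration, from any starting point. The constants $\gamma,B_0,B_1$ are unchanged, while $B_2$ and $C$ now depend also on $L$ and $\Gamma$. On that event,*

$$\operatorname{osc}(g_t-F)=O\{(\log t/t)^{s/(2s+d)}\}.$$

**Proof:** Let $q_i\propto e^{F-g_{i-1}}$ and $r_i=0$, and define the clock, $M_i$ and $i^*$ as before. The argument of Section 3.4 is pathwise except for (3.24), so only that bound needs a new proof. We use the Poisson equation (Benveniste, Métivier, and Priouret 1990), in a norm that keeps track of the localization of $H$.

Constants may depend on $L$ and $\Gamma$, but not on the stage or on $B_2$. In particular, $A\le A_0\le C$. By Lemma 2(a), $\operatorname{osc}(g_{i-1})\le C$ for $i\le\min(i^*,n)$. Below, $g$ and $g'$ range over functions satisfying this bound.

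Let $\pi_g$ be the working distribution. The MH kernel acts by

$$P_gU(\mathbf x)=U(\mathbf x)+\int a_g(\mathbf x,\mathbf x')\{U(\mathbf x')-U(\mathbf x)\}\,\nu(d\mathbf x').$$

Both $a_g$ and $d\pi_g/d\nu$ lie in $[C^{-1},C]$. Both change by at most $C\|g-g'\|_\infty$ when $g$ is replaced by $g'$.

Regard $H$ and $G$ in (3.23) as functions of $\mathbf x$. Put $W=G+\nu G$, and for Hilbert-valued $U$ put $|U|_W=\sup_{\mathbf x}\|U(\mathbf x)\|/W(\mathbf x)$. Since $\nu W\le2\inf W$,

$$|P_gU|_W\le C|U|_W,\qquad|(P_g-P_{g'})U|_W+|(\pi_g-\pi_{g'})U|_W\le C\|g-g'\|_\infty|U|_W.\tag{4.1}$$

Let $S_gU=\sum_{k\ge0}P_g^k(U-\pi_gU)$. There is $c_1\in(0,1)$ such that $P_g=c_1\pi_g+(1-c_1)\widetilde P_g$, where the Markov kernel $\widetilde P_g$ preserves $\pi_g$. Hence the series converges for bounded $U$, and $\pi_g\|S_gU\|\le C\pi_g\|U\|$. The Poisson equation $(I-P_g)S_gU=U-\pi_gU$ reads

$$S_gU(\mathbf x)\int a_g(\mathbf x,\cdot)\,d\nu=U(\mathbf x)-\pi_gU+\int a_g(\mathbf x,\cdot)\,S_gU\,d\nu.$$

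It follows that $|S_gU|_W\le C|U|_W$. Next, applying $S_g$ to $(I-P_g)S_{g'}U$ gives the identity

$$S_{g'}U-S_gU=(\pi_g-\pi_{g'})S_{g'}U+S_g(P_{g'}-P_g)S_{g'}U.$$

Since $|H|_W\le1$, this and (4.1) imply

$$|P_gS_gH-P_{g'}S_{g'}H|_W\le C\|g-g'\|_\infty.\tag{4.2}$$

We also need the bound

$$\eta\sum_{l=0}^{i-1}W(\mathbf x_l)\le C\qquad\text{for }i\le\min(i^*,n).\tag{4.3}$$

Under $\nu$, the summary $\lambda$ has a bounded density on $\mathcal Y$. So $\nu G\le Ch^d$, and $n\eta\,\nu G\le Cn\delta\le C$. Moreover, by Lemma 2(a),

$$\delta\sum_{l=1}^{i-1}K_h(\cdot-Y_l)=M_{i-1}+\int_0^{\tau_{i-1}}K_h*p_\tau\,d\tau\le C.$$

Each cube of side $h$ therefore contains at most $C/\eta$ of these draws. Summing $k_{\rho/3}$ over cubes proves (4.3).

Write $P_l=P_{g_l}$ and $U_l=S_{g_l}H$. By the Poisson equation, $Z_i(z)$ is the sum of the martingale

$$\eta\sum_{l=1}^i\{U_{l-1}(\mathbf x_l)-P_{l-1}U_{l-1}(\mathbf x_{l-1})\}$$

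and the remainder

$$\eta\Big\{P_0U_0(\mathbf x_0)-P_{i-1}U_{i-1}(\mathbf x_i)+\sum_{l=1}^{i-1}(P_lU_l-P_{l-1}U_{l-1})(\mathbf x_l)\Big\}.$$

We have $\|g_l-g_{l-1}\|_\infty\le C\eta$. By (4.2) and (4.3), the remainder has norm at most $C\eta$ for $i\le\min(i^*,n)$. This is at most $\kappa A/16$ when $B_2$ is large.

The martingale has increments of norm at most $C\eta$. Since $W\le C$ and $P_gW\le CW$, its $l$th increment has conditional second moment at most $C\eta^2W(\mathbf x_{l-1})$. By (4.3), these moments sum to at most $C\eta$ up to time $\min(i^*,n)$. Inequality (3.18) now gives (3.24), with a new constant. □

## 5. LOWER BOUNDS FOR REWEIGHTING SCHEMES

A *reweighting scheme* works as follows. At step $t$ it chooses a function $u_t\ge0$ on $\mathcal Y$ with $0<\int u_t<\infty$. The choice may use the previous draws and independent randomness. The scheme then observes a draw $Y_t$ from the density proportional to $u_te^F$. After $n$ steps it reports an estimate $\widehat F$.

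CCMC is the case $u_t=e^{-g_{t-1}}$. A scheme is *nonadaptive* if its weights do not depend on the draws. Ordinary sampling from $\xi$ is nonadaptive, and so is umbrella sampling (Torrie and Valleau 1977) with any collection of windows chosen in advance.

For independent samples, the logarithm in the uniform rate is obtained by hiding a single bump (Khas'minskii 1978). An adaptive scheme could search for that bump. We therefore require many bumps to be identified at once, as in lower bounds for computing with noisy bits (Feige et al. 1994).

**Theorem 3.** *There are $c,C>0$, depending only on $d$ and $s$, with the following property. Let $0<\varepsilon\le1$ and $L\ge C\varepsilon$. Suppose that a reweighting scheme with $n$ draws satisfies*

$$P\{\operatorname{osc}(\widehat F-F)\le\varepsilon\}\ge\tfrac12\quad\text{for every }F\in\mathcal H(s,L).$$

*Then $n\ge c\,n^*(L,\varepsilon)$. If the scheme is nonadaptive, then also*

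$$n\ge c\,n^*(L,\varepsilon)\,L(\varepsilon/L)^{2/s}.$$

**Proof:** Fix a smooth function $\zeta$ supported in the open unit cube, with $0\le\zeta\le1$ and maximum 1. Let $m=\lfloor(c_2L/\varepsilon)^{1/s}\rfloor$ and $N=m^d$. Divide $\mathcal Y$ into $N$ cubes of side $1/m$, and let $\zeta_j$ be the copy of $3\varepsilon\zeta$ scaled to the $j$th cube. Let $T_1,\ldots,T_{2d}$ be the functions $\cos2\pi y_i$ and $\sin2\pi y_i$. Define

$$F_{\theta,\sigma}=\sum_{i=1}^{2d}\theta_iT_i+\sum_{j=1}^N\sigma_j\zeta_j,\qquad\theta\in[0,c_2L]^{2d},\quad\sigma\in\{0,1\}^N.$$

Its Hölder constant is at most $C(c_2L+\varepsilon m^s)$, which is at most $L$ when $c_2$ is small. We take $L/\varepsilon$ large enough that $m\ge3$.

Fix $\theta$. Let $P_\sigma$ be the law of the whole run under $F_{\theta,\sigma}$, and let $E_\sigma=\{\operatorname{osc}(\widehat F-F_{\theta,\sigma})\le\varepsilon\}$. These events are disjoint, because the difference of two distinct functions $F_{\theta,\sigma}$ has oscillation at least $3\varepsilon$.

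Let $\sigma^j$ be $\sigma$ with its $j$th bit reversed, and let $\Delta_{\sigma,j}$ be the Kullback-Leibler divergence $\mathrm{KL}(P_\sigma\,\|\,P_{\sigma^j})$. Restricting both laws to the event $E_\sigma$ and its complement gives

$$\Delta_{\sigma,j}\ge\tfrac12\log\frac1{P_{\sigma^j}(E_\sigma)}-\log2.$$

Let $\bar\Delta$ be the average of $\Delta_{\sigma,j}$ over $\sigma$ and $j$. By Jensen's inequality,

$$\frac N4e^{-2\bar\Delta}\le2^{-N}\sum_{\sigma,j}P_{\sigma^j}(E_\sigma)=2^{-N}\sum_{\sigma,j}P_\sigma(E_{\sigma^j})\le\frac12.$$

Hence $\bar\Delta\ge\frac12\log(N/2)$.

Let $q_t$ be the conditional density of $Y_t$ under $P_\sigma$. Reversing bit $j$ tilts $q_t$ by $e^{\pm\zeta_j}$. Since $0\le\zeta_j\le3$, the resulting divergence is

$$\log\int q_t\,e^{\pm(\zeta_j-q_t\zeta_j)}\le C\operatorname{Var}_{q_t}(\zeta_j).$$

The chain rule for divergences now gives, for every $\theta$,

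$$N\log(N/2)\le C\,2^{-N}\sum_\sigma\sum_{t=1}^n\mathbb E_\sigma\sum_{j=1}^N\operatorname{Var}_{q_t}(\zeta_j).\tag{5.1}$$

The bumps have disjoint supports, so the innermost sum is at most $9\varepsilon^2$. This proves the first assertion.

For the second, let $Y$ and $Y'$ be independent draws from $q_t$. At most two of the differences $\zeta_j(Y)-\zeta_j(Y')$ are nonzero, and each bump has Lipschitz constant $C\varepsilon m$ on the torus. Therefore

$$\sum_j\operatorname{Var}_{q_t}(\zeta_j)\le C\varepsilon^2m^2\,\mathbb E\operatorname{dist}(Y,Y')^2\le C\varepsilon^2m^2\sum_i\operatorname{Var}_{q_t}(T_i).$$

For a nonadaptive scheme, the law of $u_t$ does not depend on $\theta$. For each fixed $u_t$,

$$\operatorname{Var}_{q_t}(T_i)=\frac{\partial}{\partial\theta_i}\,q_tT_i.$$

Since $|T_i|\le1$, the average of this variance over $\theta_i\in[0,c_2L]$ is at most $2/(c_2L)$. Averaging (5.1) over $\theta$ gives $N\log(N/2)\le Cn\varepsilon^2m^2/L$, which is the second assertion. □

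Theorems 1 and 3 together establish (1.1). They also show that, for $s>2$ and fixed accuracy, every nonadaptive scheme needs more draws than CCMC in the worst case, by a factor of order at least $L^{1-2/s}$.

## 6. DISCUSSION

We have determined the order of the number of reweighted draws needed to learn a smooth log-density, and shown that CCMC attains it. We close with an application and some limitations.

*Spatial autologistic models.* Consider a map with $|D|$ sites and bounded neighborhoods. The gradient of the log normalizing constant is the mean of the sufficient statistic, so we may take $d=2$, $s=1$ and $L=O(|D|)$. Theorem 1 then gives any fixed accuracy on a parameter rectangle after $O(|D|^2\log|D|)$ draws, even across a phase transition. On a rectangle where the derivatives up to an integer order $s$ are $O(|D|)$, the bound falls to $O(|D|^{2/s}\log|D|)$. We do not claim that these bounds are optimal for this particular model.

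*The cost of a draw.* Theorem 1 counts draws, and one draw from a rugged working density can require many MH moves. Theorem 2 counts moves, but does not determine how their number depends on $L$. Theorem 3 concerns schemes that observe only $\lambda(\mathbf x)$, as CCMC does. Methods that use more of $\mathbf x$, or values of $\psi$, fall outside it.

*Tuning.* The schedule uses $s$ and an upper bound for $L$, and the constants produced by the proof are far too large for practical use. A schedule that adapts to unknown smoothness would be valuable.

*Other kernels.* The proof uses positive definiteness through (3.3), and the Gaussian form through (3.5). The Epanechnikov kernel, which Liang (2007) suggested as an alternative, is not positive definite. We do not know whether it can attain (1.1).
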